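# Ellipsoidal Approximations without a Barrier Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In the classical theory of interior-point methods, the minimizer of a barrier function is the center of a two-sided ellipsoidal approximation of a level set. We show that the ellipsoids may exist although no barrier finds them. For every $n\ge4$ we construct a convex body in $\mathbb R^n$ whose level sets, for all linear objectives, lie between concentric homothetic ellipsoids of ratio 2000. Yet every continuously differentiable function on its interior is stationary on some chord at a point dividing that chord in a ratio greater than $n-3$. This is optimal up to an additive constant.

Conic programs over the underlying cone can nevertheless be solved from a strictly feasible primal-dual pair with a number of Newton systems that is independent of $n$, and logarithmic in the accuracy and in the centrality of that pair. This count excludes computations that involve only the cone.

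Key words: convex program, ellipsoidal approximation, analytic center, barrier parameter, self-concordance

## INTRODUCTION

Sonnevend [14], Jarre [7], Mehrotra and Sun [10], and Nesterov and Nemirovskii [12] identified classes of convex programs that can be treated by following a path of centers. Jarre [7] compares three sufficient conditions: self-concordance, a relative Lipschitz condition, and a curvature constraint. For the self-concordant case he also isolates the geometry behind the method. Around the minimizer of the barrier, each level set lies between two homothetic ellipsoids whose ratio does not depend on the number of variables.

Can this implication be reversed? If all level sets of a convex body are nearly ellipsoids, is there a barrier whose minimizers are good centers? For ratios of order $n$ the answer is yes. Such ellipsoids always exist [8], and the universal barrier [12] finds them. For polytopes, Lee and Sidford [9] obtain a computable barrier of nearly this quality from local ellipsoids.

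Our main result, Theorem 1, shows that the converse fails by the largest possible margin. The ellipsoids have a constant ratio, while no function centers the body better than the general bound $n$, up to an additive constant. Neither convexity nor a second derivative is required of the function. The obstruction is therefore not removed by weakening self-concordance.

The closest earlier results are lower bounds on the parameter of self-concordant barriers. The bound of [12, Proposition 2.3.6] uses a corner of the set; Hildebrand [6] gives a more general bound in terms of cross-ratios. Bubeck, Cohen, Lee and Li [2] obtain polynomial bounds for $\ell_p$-balls from the stability of the Hessian. Neither high-dimensional corners nor $\ell_p$-balls with fixed $p\neq2$ are uniformly ellipsoidal. Criscitiello, Nieuwboer and Walter [4] find an obstruction on manifolds, caused by negative curvature. Our obstruction is global: good centers exist everywhere, but they cannot be integrated to a function. To our knowledge no such example was known.

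Theorem 2 complements the construction with a path-following method that uses the ellipsoids directly. Subsection 2.6 compares it with barrier methods and states its limitations.

# 1. PROBLEM AND CONDITIONS

Let $P\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior $P^\circ$. We consider

$$\lambda^*:=\min\{c^Tx\mid x\in P\},\qquad P(\lambda):=\{x\in P\mid c^Tx\le\lambda\}\quad(\lambda>\lambda^*).$$

A convex set $Q$ has an *ellipsoidal approximation with center $\bar x$ and ratio $R$* if $\bar x+E\subset Q\subset\bar x+RE$ for some ellipsoid $E=-E$ of the same dimension as $Q$. Given a barrier $\varphi$ and a weight $q>0$, the method of centers takes for $\bar x$ the minimizer of

$$\varphi(x,\lambda):=\varphi(x)-q\ln(\lambda-c^Tx).\tag{1.1}$$

## 1.1. A Condition on the Barrier

**Definition (centering ratio)**

A function $\varphi\in C^1(P^\circ)$ has centering ratio at most $R\ge1$ if

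$$x\in P^\circ,\quad x+h\in P,\quad D\varphi(x)[h]=0\qquad\Longrightarrow\qquad x-h/R\in P.\tag{1.2}$$

Thus a stationary point of $\varphi$ on a chord divides the chord in a ratio of at most $R:1$.

**Remark 1**

Suppose that, for all $c$ and $\lambda>\lambda^*$, every stationary point of (1.1) is the center of an ellipsoidal approximation of $P(\lambda)$ with ratio $R$. Then (1.2) holds.

**Proof:** Given $x$ and $h$, put $c:=-D\varphi(x)^T$ and $\lambda:=c^Tx+q$. Then $x$ is stationary for (1.1) and $x+h\in P(\lambda)$. Hence $h\in RE$ and $x-h/R\in P(\lambda)$. ■

**Remark 2**

Every convex body in $\mathbb R^n$ carries a barrier with centering ratio at most $n$.

**Proof:** Restrict to $P$ the entropic barrier [3] of the cone over $P$. Each interior point of this cone is the centroid of the section through it on which the linearization of the barrier is constant. The centroid of an $n$-dimensional convex body divides every chord in a ratio of at most $n:1$. ■

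The conditions compared in [7] all bound the centering ratio, even if auxiliary variables are used.

**Lemma 1**

Let $P$ be an affine image of a convex body $\tilde P=\{x\mid f_i(x)\le0,\ 1\le i\le m\}$, with convex $f_i\in C^2(\tilde P)$. Assume that $\tilde\varphi:=-\sum\ln(-f_i)$ is finite on $\tilde P^\circ$ and tends to infinity at the boundary. Then $P$ carries a function with centering ratio at most

- $16\alpha m$, if $\tilde\varphi$ is $\alpha$-self-concordant, that is, $|D^3\tilde\varphi[h,h,h]|\le2\sqrt\alpha\,(D^2\tilde\varphi[h,h])^{3/2}$;
- $m+\kappa\sqrt m$, if the curvature constraint $D^2f_i(x)[h,h]\le\kappa^2D^2f_i(x')[h,h]$ holds for all $i$, all $h$ and all $x,x'\in\tilde P$.

**Proof:** Subsection 3.2.1. ■

For $C^3$-functions, the relative Lipschitz condition with constant $M$ falls under the first case with $\alpha=(1+M)^2$ [7, Lemma 1].

## 1.2. A Condition on the Set

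Let $C$ be a proper cone (closed, convex, pointed, with nonempty interior), and let $C^*$ be its dual. We write $x\preceq x'$ if $x'-x\in C$, and use the same symbol for the order of $C^*$. For $x\in C^\circ$ put

$$\|h\|_x=\|h\|_{x,C}:=\min\{t\ge0\mid -tx\preceq h\preceq tx\}.$$

The unit ball of this norm is the largest symmetric set that fits into $C$ around $x$.

**Definition (distortion)**

The cone $C$ has distortion at most $\Delta$ if for each $x\in C^\circ$ there is a positive definite matrix $H$ with

$$\|h\|_x\le\|h\|_H\le\Delta\|h\|_x\quad\text{for all }h,\qquad\text{where }\|h\|_H^2:=h^THh.\tag{1.3}$$

No relation is required between the matrices at different points. Adding quadratic forms shows that $C\times\mathbb R_+^k$ has distortion at most $\sqrt{\Delta^2+k}$.

**Lemma 2**

If $C$ has distortion at most $\Delta$, then every bounded section of $C$ by an affine subspace meeting $C^\circ$ has an ellipsoidal approximation with ratio $4\Delta^3$.

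**Proof:** Subsection 3.2.6. ■

## 1.3. Relationship between the Two Conditions

**Theorem 1**

For every $n\ge4$ there are a proper cone $C\subset\mathbb R^n$ of distortion at most $\sqrt{60}$ and a linear function $\sigma$ such that $P:=\{x\in C\mid\sigma(x)\le1\}$ is a convex body with the following properties.

1. For all $c$ and $\lambda>\lambda^*$, the set $P(\lambda)$ has an ellipsoidal approximation with ratio $2000$. So does each of its sections by an affine subspace meeting its interior.
2. No function $\varphi\in C^1(P^\circ)$ has centering ratio at most $n-3$.

The proof occupies Subsections 2.1–2.3. Remark 1 and Lemma 1 give at once:

**Corollary**

Let $P$ be the body of Theorem 1.

- For every $\varphi\in C^1(P^\circ)$ and $q>0$, there are $c$, $\lambda$ and a stationary point of (1.1) that is not the center of any ellipsoidal approximation of $P(\lambda)$ with ratio $n-3$.
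- Every description of $P$ as in Lemma 1 satisfies $16\alpha m>n-3$ or $m+\kappa\sqrt m>n-3$, respectively.

# 2. THE CONSTRUCTION AND A METHOD

## 2.1. Potentials

It is convenient to replace a barrier by a homogeneous object.

**Definition (potential)**

For $\nu\ge1$, a $\nu$-potential on $C$ is a function $\Psi:C^\circ\to\mathbb R$ with $\Psi(tx)=\Psi(x)+\ln t$ for $t>0$ and

$$\Psi(x+v)-\Psi(x)\ge\frac1\nu\ln\frac{\xi^T(x+v)}{\xi^Tx}\qquad(x\in C^\circ,\ v\in C,\ 0\ne\xi\in C^*).\tag{2.1}$$

This notion is invariant under linear isomorphisms. The right side of (2.1) is nonnegative, so for interior points

$$x\preceq tx'\quad\Longrightarrow\quad\Psi(x)\le\Psi(x')+\ln t.\tag{2.2}$$

**Lemma 3**

Let $\sigma$ be linear and positive on $C\setminus\{0\}$. If $\{x\in C\mid\sigma(x)\le1\}$ carries a function with centering ratio at most $R$, then $C$ carries an $(R+1)$-potential.

**Proof:** Subsection 3.2.2. ■

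## 2.2. The Model Cone

Fix $\beta\in[\frac12,1)$. Let $Y$ and $W$ be Euclidean spaces, possibly of dimension zero, with norms $|\cdot|$. For $x=(a,\tau,y,w)\in\mathbb R\times\mathbb R\times Y\times W$ define

$$g:=a^\beta(\tau^2-|y|^2)^{(1-\beta)/2},\qquad\sigma:=a+\tau,$$

$$\mathcal M=\mathcal M(Y,W):=\{x\mid a\ge0,\ |y|\le\tau,\ |w|\le g\}.$$

The function $g$ is concave and homogeneous of degree one, so $\mathcal M$ is a proper cone. Any image of such a cone under a linear isomorphism is called a *model cone*.

The Lorentz boosts of $(\tau,y)$ are automorphisms of $\mathcal M$. So are the shifts

$$T_t(a,\tau,y,w):=(e^ta,\tau,y,e^{\beta t}w),$$

which move points along the *axis* $\gamma(t):=(e^t,1,0,0)$. All modifications of $\mathcal M$ will take place in the regions

$$\Omega(\eta):=\{x\in\mathcal M\mid g>\eta\sigma\},\qquad0<\eta<1.$$

**Lemma 4**

1. A model cone has distortion at most $\sqrt5$.
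2. If $x\in\mathcal M^\circ$ and $\|h\|_{x,\mathcal M}\le\frac12$, the values of $g/\sigma$ at $x$ and $x+h$ differ by a factor of at most $3$.
3. On $\Omega(\eta)$ we have $\tau>0$,
$$\eta^{1/\beta}<a/\tau<\eta^{-1/(1-\beta)},\qquad1-|y|^2/\tau^2>\eta^{2/(1-\beta)}.$$

**Proof:** Subsection 3.2.3. ■

## 2.3. Cutting the Model Cone

We first describe the idea. A potential grows along the axis at a rate of at most one. We cut $\mathcal M$ so that a long piece of the axis becomes the diagonal of a triangle, each of whose two legs is as long as that piece. The rate along the diagonal is then the sum of the rates along the legs. Each leg lies on the axis of a new model cone, so the cut can be repeated. (Legs are turned into diagonals in a similar way in the snowflake groups of Brady and Bridson [1].)

Repeating the cut on the legs themselves would accumulate constraints and increase the distortion. We therefore first move each leg, by a boost, to a place where all older constraints are slack. The displacement is bounded while the leg is arbitrarily long, so the rate along the leg is hardly affected.

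### 2.3.1. One cut

Let $W=\mathbb R\times W_1\times W_2$ and write $w=(u,w_1/20,w_2/20)$. Put $\Gamma:=25^{1/(1-\beta)}$. For a parameter $A\ge6\Gamma^2$ let

$$A_1:=6,\quad A_2:=A,\quad\eta:=A^{\beta-1}/200,\quad a_1:=2\sigma+u/\eta,\quad a_2:=2\sigma-u/\eta.$$

Throughout, $\{i,j\}=\{1,2\}$. Define

$$\tau_i:=\tau+\frac{a_j}{A_i},\qquad y_i:=\Big(\frac y4,\ \frac14\Big(\tau-\frac{a_j}{A_i}\Big),\ \frac{5w_j}{A_i^\beta}\Big)\in Y_i:=Y\times\mathbb R\times W_j.$$

For each $i$, the quantities $(a_i,\tau_i,y_i,w_i)$ form a linear coordinate system on the whole space. Let $\mathcal M_i$ be the cone $\mathcal M(Y_i,W_i)$ in these coordinates. We also use the sets

$$S_i:=\Big\{a_1,a_2\ge0,\quad|y|\le\tau,\quad|w_j|\le\tfrac1{10}A_i^\beta\tau_i,\quad|w_i|\le\tfrac12a_i^\beta\tau_i^{1-\beta}\Big\},$$

$$Z_i:=\mathcal M_i\cap\Big\{\tau_i>0,\quad|y|\le\tfrac15\tau_i,\quad|\tau-a_j/A_i|\le\tfrac15\tau_i,\quad6\Gamma\le a_i/\tau_i\le A/\Gamma\Big\},$$

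$$B:=\Big\{a_1,a_2\ge0,\quad|y|\le\tfrac12\tau,\quad0<2\tau\le\sigma\le A\tau,\quad|w_1|,|w_2|\le4\sigma^\beta\tau^{1-\beta}\Big\}.$$

Later cuts of $\mathcal M_i$ will be made inside $Z_i$ and will leave $S_i$ untouched.

**Lemma 5**

1. $S_i\subset\mathcal M_i$, and $|y_i|\le\frac23\tau_i$ on $S_i$.
2. $\{x\in\mathcal M\mid|w|\le\eta\sigma\}\subset S_1\cap S_2$.
3. $B\subset\Omega(\eta)$.
4. $Z_i\subset B\cap S_j$.

**Proof:** Subsection 3.2.4. ■

### 2.3.2. Repeated cuts

Fix $\nu\ge1$ and put $\rho_d:=\beta^{2d}(d+1)/\nu$. With a number $\eta\in(0,1)$ we associate

$$t^-:=\frac{\ln(\eta/9)}\beta,\qquad t^+:=\frac{\ln(9/\eta)}{1-\beta}.$$

By Lemma 4, $t^-<\ln(a/\tau)<t^+$ on $\Omega(\eta/9)$.

**Lemma 6**

Let $d:=\dim W$ be odd and let $Y$ be arbitrary. There are $\eta\in(0,1)$ and a proper cone $K$ with the following properties.

(a) $\{x\in\mathcal M\mid|w|\le\eta\sigma\}\subset K\subset\mathcal M$. In particular, $\mathcal M\setminus\Omega(\eta)\subset K$.

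(b) For each $x\in K^\circ\cap\Omega(\eta/3)$ there are model cones $\mathcal N_1,\mathcal N_2,\mathcal N_3\supset K$ such that

$$\max_l\|h\|_{x,\mathcal N_l}\le\tfrac12\quad\Longrightarrow\quad x+h\in K\cap\Omega(\eta/9).$$

(c) Let $C$ be a proper cone with $K\cap\Omega(\eta)\subset C\subset K$ and $\gamma([t^-,t^++1])\subset C^\circ$. Then every $\nu$-potential $\Psi$ on $C$ satisfies

$$\Psi(\gamma(t^+))-\Psi(\gamma(t^-))\ge\rho_d\,(t^+-t^-).$$

**Proof:** Subsection 3.2.5. ■

### 2.3.3. Proof of Theorem 1

Let $d$ be the odd number in $\{n-3,n-2\}$, and let $\dim Y=n-2-d$. Put $\nu:=n-2$. Since $d+2>\nu$, we can choose $\beta$ so close to $1$ that

$$\rho_d>1-1/\nu.\tag{2.3}$$

Let $C:=K$ be the cone of Lemma 6, and let $\sigma=a+\tau$.

*Distortion.* For $x\in C^\circ\cap\Omega(\eta/3)$ take the three cones in (b). For any other $x\in C^\circ$ take $\mathcal N_l:=\mathcal M$. In the latter case, Lemma 4(2) shows that $\|h\|_{x,\mathcal M}\le\frac12$ implies $x+h\in\mathcal M\setminus\Omega(\eta)\subset C$. In both cases

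$$\max_l\|h\|_{x,\mathcal N_l}\le\|h\|_{x,C}\le2\max_l\|h\|_{x,\mathcal N_l}.$$

Let $H_l$ satisfy (1.3) for $\mathcal N_l$ with $\Delta=\sqrt5$. Then $4(H_1+H_2+H_3)$ satisfies (1.3) for $C$ with $\Delta=\sqrt{60}$.

*Ellipsoids.* After two slack variables are introduced, the sets in part 1 are bounded sections of $C\times\mathbb R_+^2$ that meet its interior. Lemma 2 gives the ratio $4\cdot62^{3/2}<2000$.

*Centering ratio.* If part 2 were false, Lemma 3 would give a $\nu$-potential $\Psi$ on $C$. Put $\ell:=t^+-t^-$. We have

$$e^\ell\gamma(t^-)=\gamma(t^+)+(e^\ell-1)(0,1,0,0),$$

and the last vector lies in $C$ by (a). Apply (2.1) with the functional $\tau$ to obtain

$$\Psi(\gamma(t^+))-\Psi(\gamma(t^-))\le(1-1/\nu)\,\ell.$$

By (a), the whole axis lies in $C^\circ$. Hence (c) applies, and it contradicts (2.3). ■

## 2.4. Central Pairs

Now let $C$ be any proper cone of distortion at most $\Delta$, and put $\vartheta:=4\Delta^2$. A conic program with strictly feasible primal and dual can be written as

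$$\min\{s^Tx\mid x\in C\cap(x_0+L),\ s\in C^*\cap(s_0+L^\perp)\},\tag{2.4}$$

where $L$ is a subspace, $x_0\in C^\circ$ and $s_0\in(C^*)^\circ$. On the feasible set the duality gap is affine:

$$s^Tx=s_0^Tx+s^Tx_0-s_0^Tx_0.\tag{2.5}$$

For interior points $x$ and $s$, let $\mu(x,s)$ be the largest number $\mu$ with

$$\mu\,\xi^Tv\le(\xi^Tx)(s^Tv)\qquad\text{for all }v\in C,\ \xi\in C^*.\tag{2.6}$$

Equivalently, $\mu v\preceq(s^Tv)x$ for all $v\in C$. The function $\mu$ is monotone and homogeneous in each argument, and $0<\mu(x,s)\le s^Tx$. Its superlevel sets are convex, being intersections of hyperbolic constraints.

For the orthant, $\mu(x,s)=\min_ix_is_i$. For the semidefinite cone, (2.6) gives the hyperbolic coupling of E.-Nagy, Nesterov and Rigó [5]. The next lemma replaces the path of analytic centers.

**Lemma 7**

For each $\omega>0$, problem (2.4) has a strictly feasible pair with

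$$\mu(x,s)\ge\omega/2,\qquad s^Tx\le2\vartheta\omega,\qquad s^Tx\le\vartheta\mu(x,s).$$

**Proof:** Subsection 3.2.6. ■

## 2.5. Algorithm and Convergence Analysis

By a *Newton system* we mean the following task: given a positive definite $H$ and a vector $b$, find $h\in L$ with $b-Hh\in L^\perp$. An interior pair is called *$\omega$-central* if $\mu(x,s)\ge\omega$ and $s^Tx\le40\vartheta\omega$.

**Lemma 8**

Let $(x,s)$ be an interior pair with $\mu(x,s)\ge\omega/4$ and $s^Tx\le160\vartheta\omega$. With $O(\Delta^3)$ Newton systems, and no other access to $L$, one can find an $\omega$-central pair $\mathcal R_\omega(x,s)\in(x+L)\times(s+L^\perp)$.

**Proof:** Subsection 3.2.7. ■

Put $\chi:=s_0^Tx_0/\mu(x_0,s_0)\ge1$; this measures the centrality of the starting pair. Lemma 7 with $L=\{0\}$ gives, after scaling, a vector $\hat s\in(C^*)^\circ$ with $\hat s^Tx_0=s_0^Tx_0\le\vartheta\mu(x_0,\hat s)$.

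### Algorithm

1. Set $\omega:=s_0^Tx_0/\vartheta$, $t:=1$ and $(x,s):=(x_0,s_0+\hat s)$.
2. While $t\chi>1$: set $(x,s):=\mathcal R_\omega\big(x,\tfrac12(s+s_0)\big)$ and $t:=t/2$.
3. Set $(x,s):=\mathcal R_\omega\big(x,\tfrac12(s+s_0-t\hat s)\big)$.
4. While $s^Tx>\epsilon\,s_0^Tx_0$: set $\omega:=\omega/4$ and $(x,s):=\mathcal R_\omega(x,s)$.

**Theorem 2**

Let $C$ have distortion at most $\Delta$, and let $0<\epsilon<1$. The algorithm returns a strictly feasible pair for (2.4) with $s^Tx\le\epsilon\,s_0^Tx_0$ after $O(\Delta^3\ln(2\chi/\epsilon))$ Newton systems. The implied constant is absolute, and the remaining computations do not access $L$.

**Proof:** Subsection 3.2.8. ■

## 2.6. Concluding Remarks

### 2.6.1. Comparison with short-step methods

Let $C$ be the cone of Theorem 1, and let $F$ be a logarithmically homogeneous self-concordant barrier for $C$ with parameter $\nu$, in the standard normalization $\alpha=1$. The inequalities

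$$\|v\|_x\le(D^2F(x)[v,v])^{1/2}\le-DF(x)[v]\qquad(v\in C)$$

from [12] show that $-F/\nu$ is a $\nu$-potential. By Subsection 2.3.3, $\nu>n-2$.

Nesterov and Todd [13] proved that two points of the primal-dual central path whose gaps have ratio $\epsilon$ are at distance at least $\sqrt{\nu/2}\,\ln(1/\epsilon)$ in the Hessian metric. Whatever barrier is chosen, a primal-dual method whose steps have bounded length in this metric therefore needs at least order $\sqrt n\ln(1/\epsilon)$ steps to pass between them. Step 4 above reduces the gap from $40\vartheta\omega$ to $40\vartheta\omega\epsilon$ with $O(\ln(2/\epsilon))$ Newton systems.

### 2.6.2. Limitations

Theorem 2 is not a bound on arithmetic work. Its method needs the matrices (1.3), the vector $\hat s$, and projections onto sets defined by (2.6). These may be expensive for a general cone.

Theorem 1 concerns the quality of centers. It does not exclude that a barrier method with long steps is fast for some other reason. The construction also uses widely separated scales, and we do not know whether the same phenomenon occurs for a cone arising in applications.

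# 3. APPENDIX

Subsection 3.1 contains two general estimates. The deferred proofs follow in Subsection 3.2.

## 3.1. Two Useful Estimates

**An averaging inequality**

Let $C$ have distortion at most $\Delta$. Let $v_k\in C$ and $\xi_k\in C^*$ be finitely many pairs with $\xi_k^Tv_k=1$, and let $p_k\ge0$ sum to one. Then

$$\delta:=\Big(\sum p_k\xi_k\Big)^T\Big(\sum p_kv_k\Big)\ge\frac1{4\Delta^2}.\tag{3.1}$$

**Proof:** Draw $N$ pairs $(v^l,\xi^l)$ independently according to $p$. Put $x:=\sum_lv^l+\epsilon x_0$, with $x_0\in C^\circ$ and $\epsilon>0$. For all signs, $\|\sum\pm v^l\|_x\le1$. Also $\|v^l\|_x\ge1/(x^T\xi^l)$. With $H$ from (1.3), averaging over the signs gives

$$\sum_l(x^T\xi^l)^{-2}\le\sum_l\|v^l\|_H^2=\operatorname*{average}_{\pm}\Big\|\sum_l\pm v^l\Big\|_H^2\le\Delta^2.$$

The expectation of $x^T\xi^l$ is $1+(N-1)\delta+O(\epsilon)$. Jensen's inequality and $\epsilon\to0$ yield

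$$N\le\Delta^2(1+(N-1)\delta)^2\qquad\text{for every }N.$$

Hence $\delta>0$, and the choice $N=\lceil1/\delta\rceil$ proves (3.1). ■

**Approaching a convex set**

In a Euclidean space, let $G$ be closed and convex and let $\mathcal A$ be an affine subspace. Suppose $z\in\mathcal A$ is at distance at most $r$ from a point of $G\cap\mathcal A$. Then $k$ projections onto each of $G$ and $\mathcal A$ suffice to find $z_k\in\mathcal A$ with

$$\operatorname{dist}(z_k,G)\le3r/k.\tag{3.2}$$

**Proof:** On $\mathcal A$, the convex function $f:=\frac12\operatorname{dist}(\cdot,G)^2$ has a 1-Lipschitz gradient and minimum zero. One gradient costs one projection of each kind. Nesterov's fast gradient method [11, Section 2.2] gives $f(z_k)\le4r^2/k^2$. ■

## 3.2. Proofs for Sections 1 and 2

### 3.2.1. Proof of Lemma 1

First let $P=\tilde P$. Take $x$ and $h$ as in (1.2).

In the self-concordant case, $x$ is the analytic center of the chord through $x$ in direction $h$. Put $H:=D^2\tilde\varphi(x)$. Lemma 3 of [7], applied to this chord, gives $\|h\|_H<16\sqrt\alpha\,m$. Lemma 2 of [7] says that steps of $H$-norm less than $1/\sqrt\alpha$ are feasible. This gives the ratio $16\alpha m$.

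Under the curvature constraint, scale each $f_i$ so that $f_i(x)=-1$. Write

$$f_i(x+h)=-1+d_i+b_i,\qquad d_i:=Df_i(x)[h],\quad b_i\ge0.$$

We have $d_i+b_i\le1$ and $\sum d_i=0$. Hence $-d_i\le m$ and $b_i\le m$. If $x-h/R$ is the opposite end of the chord, Taylor's formula gives, for some $i$,

$$0=f_i(x-h/R)\le-1+m/R+\kappa^2m/R^2.$$

Thus $R\le m+\kappa\sqrt m$.

Now let $P=\pi(\tilde P)$, where we may assume that $\pi$ is linear. For $x\in P^\circ$ put $\varphi(x):=\min\{\tilde\varphi(\tilde x)\mid\pi\tilde x=x\}$, and let $\tilde x$ be a minimizer. The function $\varphi$ is convex. Each subgradient $\xi$ at $x$ satisfies $\xi^T\pi=D\tilde\varphi(\tilde x)$, so it is unique and $\varphi\in C^1$.

If $x+h\in P$ and $D\varphi(x)[h]=0$, choose $\tilde x+\tilde h\in\tilde P$ with $\pi\tilde h=h$. Then $D\tilde\varphi(\tilde x)[\tilde h]=0$. Therefore $\tilde x-\tilde h/R\in\tilde P$, and so $x-h/R\in P$. ■

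### 3.2.2. Proof of Lemma 3

Let $P$ be the given body and $\varphi$ the given function. Put $\nu:=R+1$ and $V:=\{x\in C^\circ\mid\sigma(x)<1/\nu\}$. For $x\in V$ consider

$$Q_x:=\{v\in C\mid D\varphi(x)[v-x]=0\}.$$

If $v\in Q_x\cap P$, then (1.2) gives $v\preceq\nu x$, so $\sigma(v)<1$. Since $Q_x$ is convex and contains $x$, it follows that $Q_x\subset P$.

In particular $Q_x$ is bounded, so $D\varphi(x)[x]\ne0$. The functional $\psi_x:=D\varphi(x)/D\varphi(x)[x]$ is positive on $C\setminus\{0\}$. Indeed, if $\psi_x(v)\le0$ for some $v$ in this set, then $v-\psi_x(v)x$ would be a nonzero recession direction of $Q_x$. Scaling $v$ into $Q_x$ now gives

$$v\preceq\nu\,\psi_x(v)\,x\qquad(x\in V,\ v\in C).\tag{3.3}$$

Fix $x_0\in C^\circ$ with $\sigma(x_0)=1$. For an integer $k\ge2$ choose $\epsilon>0$ with $\epsilon ke^{k^2}<1/\nu$. The function $\varphi$ is strictly monotone along rays within $V$. Hence each ray meets the level set $\{x\in V\mid\varphi(x)=\varphi(\epsilon x_0)\}$ at most once.

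Let $U$ be the union of the open rays that meet this level set. For $x\in U$, write the point of intersection as $\epsilon e^{-\Psi_k(x)}x$. By the implicit function theorem, $U$ is open and $\Psi_k\in C^1(U)$. Moreover $\Psi_k(x_0)=0$ and $\Psi_k(tx)=\Psi_k(x)+\ln t$. Implicit differentiation and (3.3) give

$$D\Psi_k(x)[x]=1,\qquad v\preceq\nu\,D\Psi_k(x)[v]\,x\quad(v\in C).\tag{3.4}$$

Thus $D\Psi_k(x)$ is nonnegative on $C$, and $|D\Psi_k(x)[h]|\le\|h\|_x$.

We claim that $U$ contains every $x$ with $x_0/k\preceq x\preceq kx_0$. At each point $x'$ of the segment from $x_0$ to $x$ we have $\|x-x_0\|_{x'}\le k^2$. So $|\Psi_k|\le k^2$ as long as the segment stays in $U$. By the choice of $\epsilon$, the corresponding points of the level set stay in a compact subset of $V$. A first point of the segment outside $U$ is therefore impossible, which proves the claim.

By the Arzelà–Ascoli theorem, a subsequence of the $\Psi_k$ converges locally uniformly on $C^\circ$. From (3.4), $D\Psi_k(x)[v]\ge\xi^Tv/(\nu\,\xi^Tx)$ for $0\ne\xi\in C^*$. Integrating along $x+tv$ and passing to the limit gives (2.1). ■

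### 3.2.3. Proof of Lemma 4

1. After a boost we may assume that $y=0$ at the point $x$. Let $W'$ be the orthogonal complement in $W$ of the component $w$ of $x$. Decompose $h=h_0+h_Y+h_{W'}$, where $h_0$ ranges over a space of dimension at most three.

   The norm $\|\cdot\|_x$ is invariant under orthogonal maps of $Y$ and of $W'$. So $\|h\|_x=N(h_0,|h_Y|,|h_{W'}|)$ for a norm $N$ in at most five variables that is even in each of the last two. (A variable is omitted if its space is trivial.)

   By John's theorem [8], the norm of the maximal inscribed ellipsoid lies between $N$ and $\sqrt5N$. This ellipsoid is unique, so it has the same symmetries. The last two variables therefore enter its quadratic form only through their squares. Substituting $|h_Y|^2$ and $|h_{W'}|^2$ gives the required quadratic form in $h$.

2. We have $\frac12x\preceq x+h\preceq\frac32x$. Both $g$ and $\sigma$ are nonnegative, concave and homogeneous on $\mathcal M$, hence monotone.

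3. With $r:=a/\tau$,
$$\frac g\sigma=\frac{r^\beta}{1+r}\Big(1-\frac{|y|^2}{\tau^2}\Big)^{(1-\beta)/2},\qquad\frac{r^\beta}{1+r}\le\min\{1,r^\beta,r^{\beta-1}\}.\qquad■$$

### 3.2.4. Proof of Lemma 5

1. On $S_i$ we have $|y_i|^2\le(\frac1{16}+\frac1{16}+\frac14)\tau_i^2=\frac38\tau_i^2$. Hence $|y_i|\le\frac23\tau_i$ and $(\tau_i^2-|y_i|^2)^{(1-\beta)/2}\ge\frac12\tau_i^{1-\beta}$. This gives $S_i\subset\mathcal M_i$.

2. If $x\in\mathcal M$ and $|w|\le\eta\sigma$, then $a_1,a_2\ge\sigma$ and $\tau_i\ge\sigma/A_i$. Both $A_i^\beta\tau_i$ and $a_i^\beta\tau_i^{1-\beta}$ are therefore at least $A_i^{\beta-1}\sigma\ge A^{\beta-1}\sigma$. On the other hand, $|w_1|,|w_2|\le20\eta\sigma=\frac1{10}A^{\beta-1}\sigma$.

3. On $B$ we have $a\ge\sigma/2$ and $(\tau^2-|y|^2)^{1/2}\ge\tau/2$. Therefore
$$g\ge\tfrac12\sigma^\beta\tau^{1-\beta}\ge\tfrac12A^{\beta-1}\sigma=100\eta\sigma.$$
   From $a_1,a_2\ge0$ we get $|u|\le2\eta\sigma\le g/50$. Also $|w_1|/20$ and $|w_2|/20$ are at most $\frac25g$. Thus $|w|<g$.

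4. Normalize a point of $Z_i$ by $\tau_i=1$. Then
$$\tau,\ a_j/A_i\in[\tfrac25,\tfrac35],\qquad|y|\le\tfrac12\tau,\qquad|w_j|\le\tfrac15A_i^\beta,\qquad|w_i|\le a_i^\beta.$$

   *Membership in $B$.* Since $\sigma=(a_1+a_2)/4$,
$$2\tau\le\tfrac32\Gamma\le\sigma\le\tfrac14\big(A/\Gamma+\tfrac35A\big)\le A\tau.$$
   For $k=1,2$ we have $|w_k|\le a_k^\beta\le(4\sigma)^\beta\le4\sigma^\beta\tau^{1-\beta}$, because $4\tau\ge1$.

   *Membership in $S_j$.* Put $r:=a_i/A_j$, so that $\tau_j=\tau+r\ge\frac25(1+r)$. We have $r\le1/\Gamma$ if $i=1$, and $r\ge\Gamma$ if $i=2$. Since $\Gamma^\beta\ge\Gamma^{1-\beta}=25$, in both cases $r^\beta\le(1+r)/25$. Hence
$$|w_i|\le A_j^\beta r^\beta\le\tfrac1{10}A_j^\beta\tau_j,\qquad|w_j|\le\tfrac15A_i^\beta\le\tfrac12a_j^\beta\tau_j^{1-\beta}.\qquad■$$

### 3.2.5. Proof of Lemma 6

We use induction on $d$, for all $Y$ simultaneously. Split $W$ as in Subsection 2.3.1, and put $d_i:=\dim W_i$. Take $d_1=d_2=0$ if $d=1$, and $d_1=1$, $d_2=d-2$ otherwise.

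The parameter $A$ is chosen last. The symbol $O(1)$ denotes quantities bounded independently of $A$, $C$ and $\Psi$.

**Step 1: placing the smaller cuts.** This step is empty if $d=1$.

Let $d\ge3$. The induction hypothesis for $(Y_i,W_i)$ provides $\eta_i$ and $K_i\subset\mathcal M_i$. In the coordinates $(a_i,\tau_i,y_i,w_i)$ they do not depend on $A$. Denote the associated regions, axis and endpoints by $\Omega_i$, $\gamma_i$ and $t_i^\pm$, and put $\ell_i:=t_i^+-t_i^-$.

Choose a unit vector $e_i$ in the factor $W_j$ of $Y_i$. By Lemma 4(3), $y_i/\tau_i$ stays in a compact subset of the open unit ball on $\Omega_i(\eta_i/9)$. As $\theta\to1$, the boosts with velocity $\theta e_i$ move this compact set uniformly to $e_i$. Fix such a boost $\Lambda_i$, with velocity $\theta_ie_i$ independent of $A$, for which

$$|y_i-\tau_ie_i|\le\tau_i/20\qquad\text{on }\Lambda_i\Omega_i(\eta_i/9).\tag{3.5}$$

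Inequality (3.5) is preserved by shifts. It implies $|y|\le\tau_i/5$, $|\tau-a_j/A_i|\le\tau_i/5$ and $|y_i|>\frac23\tau_i$.

The function $\ln(a_i/\tau_i)$ is bounded on the image under $\Lambda_i$ of

$$\Omega_i(\eta_i/9)\cup\gamma_i([t_i^-,t_i^++1]).$$

For large $A$ we can therefore choose $c_i=O(1)$ and an integer $N_i\ge1$ with $N_i\ell_i=\ln A-O(1)$, such that the automorphisms

$$U_{ik}:=\Lambda_iT_{c_i+k\ell_i}\qquad(0\le k<N_i)$$

of $\mathcal M_i$ map this set into $\{6\Gamma<a_i/\tau_i<A/\Gamma\}$.

The sets $U_{ik}\Omega_i(\eta_i/9)$ then lie in $Z_i$. By Lemma 5(1) they do not meet $S_i$. For fixed $i$ they are pairwise disjoint, because before the boost their values of $\ln(a_i/\tau_i)$ lie in disjoint open intervals.

**Step 2: definition of $K$, and property (a).** Put

$$G_i:=\mathcal M_i\cap\bigcap_kU_{ik}K_i,\qquad K:=\mathcal M\cap G_1\cap G_2,$$

where $G_i=\mathcal M_i$ if $d=1$. By (a) for $K_i$, the cone $U_{ik}K_i$ contains all of $\mathcal M_i$ outside $U_{ik}\Omega_i(\eta_i)$. Hence $S_i\subset G_i$, and Lemma 5(2) gives (a). Parts 3 and 4 of Lemma 5 give

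$$B\cap S_1\cap S_2\subset K\cap\Omega(\eta),\qquad Z_i\cap G_i\subset K\cap\Omega(\eta).\tag{3.6}$$

By the disjointness in Step 1,

$$U_{ik}\big(K_i\cap\Omega_i(\eta_i/9)\big)\subset Z_i\cap G_i\subset K\cap\Omega(\eta).\tag{3.7}$$

**Step 3: property (b).** Let $x\in K^\circ\cap\Omega(\eta/3)$.

Suppose first that $x\in U_{ik}\Omega_i(\eta_i/3)$ for some $i$ and $k$. Take the images under $U_{ik}$ of the three cones that (b) provides for $K_i$ at $U_{ik}^{-1}x$. They contain $K$, and (3.7) gives the required implication.

Otherwise take $\mathcal M$, $\mathcal M_1$ and $\mathcal M_2$. If all three norms of $h$ are at most $\frac12$, then $x+h$ lies in all three cones. By Lemma 4(2), it lies in $\Omega(\eta/9)$ and in none of the sets $U_{ik}\Omega_i(\eta_i)$. Thus $x+h\in K\cap\Omega(\eta/9)$.

**Step 4: the triangle.** Let $C$ and $\Psi$ be as in (c). Denote by $p(r_1,r_2)$ the point with

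$$\tau=1,\quad y=0,\quad w_1=w_2=0,\quad a_1=r_1,\quad a_2=r_2.$$

It depends affinely on $r=(r_1,r_2)$. For $6\le r_1,r_2<2A$ it is an interior point of $B\cap S_1\cap S_2$, and hence of $C$ by (3.6).

If $6\le r_k\le r_k'\le A$ for $k=1,2$, then $2p(r')-p(r)=p(2r'-r)\in C$. By (2.2),

$$\Psi(p(r'))\ge\Psi(p(r))-\ln2.\tag{3.8}$$

Similarly, for $t^-\le t\le t'\le t^+$ we have $2\gamma(t')-\gamma(t)\in\gamma([t',t'+1])\subset C$. Hence

$$\Psi(\gamma(t'))\ge\Psi(\gamma(t))-\ln2.\tag{3.9}$$

The points $p(6,6)$ and $p(A,A)$ lie on the axis and in $\Omega(\eta)$, so they belong to $\gamma([t^-,t^+])$. They are joined by the two legs

$$z_1(r):=p(r,6),\qquad z_2(r):=p(A,r)\qquad(6\le r\le A).$$

**Step 5: growth along the legs.** We claim that there are $6\le r_i^-\le r_i^+\le A$ with

$$\Psi(z_i(r_i^+))-\Psi(z_i(r_i^-))\ge\rho_{d_i}\ln A-O(1).\tag{3.10}$$

If $d=1$, take $r_i^-=6$ and $r_i^+=(A+6)/2$. Then $2z_i(r_i^+)=z_i(6)+z_i(A)$. The functional $a_i$ is nonnegative on $C\subset\mathcal M_i$. Using it in (2.1) gives (3.10), since $\rho_0=1/\nu$.

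Let $d\ge3$. Denote by $z_i(r,\theta)$ the point with coordinates

$$(a_i,\tau_i,y_i,w_i)=(r,2,2\theta e_i,0),$$

so that $z_i(r,0)=z_i(r)$. Suppose that $|\theta|<1$ and $6\Gamma<r/2<A/\Gamma$. Then $z_i(r,\theta)$ is an interior point of $Z_i$. It is also interior to each $U_{ik}K_i$: by (a), every interior point of $\mathcal M_i$ with $w_i=0$ is interior to $K_i$, and $U_{ik}$ preserves the set of such points. By (3.6), $z_i(r,\theta)\in C^\circ$.

The points $U_{ik}\gamma_i(t)$ with $t_i^-\le t\le t_i^++1$ are of this form with $\theta=\theta_i$, up to one common positive factor. They therefore lie in $C^\circ$. By (3.7),

$$K_i\cap\Omega_i(\eta_i)\subset U_{ik}^{-1}C\subset K_i.$$

So (c) for $K_i$ applies to the cone $U_{ik}^{-1}C$ and the potential $\Psi\circ U_{ik}$. Since $U_{ik}\gamma_i(t_i^+)=U_{i,k+1}\gamma_i(t_i^-)$, the resulting inequalities telescope. For some $r_i^-<r_i^+$ in the above range we obtain

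$$\Psi(z_i(r_i^+,\theta_i))-\Psi(z_i(r_i^-,\theta_i))\ge\rho_{d_i}N_i\ell_i=\rho_{d_i}\ln A-O(1).$$

Finally, $z_i(r,\theta)$ is affine in $\theta$ and lies in the closed cone $C$ for $|\theta|\le1$. Hence

$$(1-\theta_i)\,z_i(r,0)\preceq z_i(r,\theta_i)\preceq2z_i(r,0).$$

By (2.2), replacing $\theta_i$ by $0$ changes $\Psi$ by $O(1)$. This proves (3.10).

**Step 6: property (c).** Follow $\Psi$ along the sequence

$$\gamma(t^-),\ \ p(6,6),\ \ z_1(r_1^-),\ \ z_1(r_1^+),\ \ z_2(r_2^-),\ \ z_2(r_2^+),\ \ p(A,A),\ \ \gamma(t^+).$$

Two of the steps are estimated by (3.10). Each of the other five loses at most $\ln2$, by (3.8) or (3.9). Since $\eta=A^{\beta-1}/200$, we have $\ln A=\beta(t^+-t^-)-O(1)$. Therefore

$$\Psi(\gamma(t^+))-\Psi(\gamma(t^-))\ge\beta(\rho_{d_1}+\rho_{d_2})(t^+-t^-)-O(1).$$

From $d_1+d_2=d-1$ we get

$$\beta(\rho_{d_1}+\rho_{d_2})\ge\beta^{2d-1}(d+1)/\nu>\rho_d.$$

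Thus (c) holds once $A$ is large enough. ■

### 3.2.6. Proofs of Lemmas 7 and 2

*Lemma 7.* Over the strictly feasible pairs, minimize

$$\Phi(x,s):=\frac{s^Tx}{\vartheta\omega}-\ln\mu(x,s).$$

Since $\mu\le s^Tx$, the gap is bounded on each sublevel set of $\Phi$. By (2.5), $x$ and $s$ are bounded there as well.

If $x$ tends to a boundary point $\bar x$, choose $0\ne\xi\in C^*$ with $\xi^T\bar x=0$ and $v\in C^\circ$ in (2.6). This shows that $\mu\to0$. The same holds for $s$. Hence a minimizer $(x,s)$ exists.

The function $1/\mu$ is the maximum of the smooth functions $\xi^Tv/((\xi^Tx)(s^Tv))$ over the compact set of unit vectors $v\in C$, $\xi\in C^*$. At the minimizer, some convex combination of the gradients of the active pieces of $\Phi$ is therefore orthogonal to $L\times L^\perp$.

Normalize the active pairs by $\xi_k^Tx=s^Tv_k=1$, so that $\xi_k^Tv_k=1/\mu$. Their averages $\bar\xi$ and $\bar v$ satisfy

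$$s-\vartheta\omega\bar\xi\in L^\perp,\qquad x-\vartheta\omega\bar v\in L.$$

These two vectors are orthogonal, and (3.1) gives $\bar\xi^T\bar v\ge1/(\vartheta\mu)$. Thus

$$0<s^Tx=2\vartheta\omega-\vartheta^2\omega^2\,\bar\xi^T\bar v\le\vartheta\,(2\omega-\omega^2/\mu).$$

All three assertions follow, the last because $2\omega-\omega^2/\mu\le\mu$. ■

*Lemma 2.* Let $Q=C\cap(x_0+L)$ be bounded, with $x_0\in C^\circ$. Then $L\cap C=\{0\}$, so there is $s_0\in L^\perp\cap(C^*)^\circ$. Take $(x,s)$ from Lemma 7.

Since $s\in L^\perp$, each $v\in Q$ satisfies $s^Tv=s^Tx\le\vartheta\mu(x,s)$. Hence $0\preceq v\preceq\vartheta x$ and $\|v-x\|_x\le\vartheta$. With $H$ from (1.3) and $E:=\{h\in L\mid\|h\|_H\le1\}$, we obtain $x+E\subset Q\subset x+\Delta\vartheta E$. ■

### 3.2.7. Proof of Lemma 8

Put $\mathcal A:=(x+L)\times(s+L^\perp)$. Let $G$ be the closed convex set of all pairs $(x',s')$ with

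$$x'\succeq\frac x{16},\qquad s'\succeq\frac s{16},\qquad\mu(x',s')\ge4\omega,\qquad s^Tx'+x^Ts'-s^Tx\le30\vartheta\omega.$$

This definition does not involve $L$. On $\mathcal A$, the last expression is the gap. With $H$ from (1.3) at $x$, use the Euclidean norm

$$|(h,\zeta)|^2:=\|h\|_H^2+(4\Delta/\omega)^2\,\|\zeta\|_{H^{-1}}^2.$$

*The set $G\cap\mathcal A$ contains a point close to $(x,s)$.* Lemma 7 with parameter $10\omega$ gives a pair in $\mathcal A$ with $\mu\ge5\omega$ and gap at most $20\vartheta\omega$. Combine it with $(x,s)$ using the weights $\frac{15}{16}$ and $\frac1{16}$. The result $(\bar x,\bar s)$ lies in $G\cap\mathcal A$, and it satisfies $s^T\bar x+x^T\bar s\le190\vartheta\omega$.

Since $\mu(x,s)\ge\omega/4$, we have $0\preceq\bar x\preceq760\vartheta x$. Moreover

$$\|\bar s-s\|_{H^{-1}}\le\max_{\|h\|_x\le1}(\bar s-s)^Th\le(\bar s+s)^Tx\le350\vartheta\omega.$$

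The distance from $(x,s)$ to $(\bar x,\bar s)$ is therefore at most $\sqrt{760^2+1400^2}\,\Delta\vartheta<1600\Delta\vartheta$.

*Every point of $\mathcal A$ within distance $\frac1{32}$ of $G$ is $\omega$-central.* Write such a point as $(x'+h,s'+\zeta)$ with $(x',s')\in G$ and $|(h,\zeta)|\le\frac1{32}$. Then $\pm h\preceq x/32\preceq x'/2$. For $v\in C$,

$$|\zeta^Tv|\le\frac\omega{128\Delta}\,\Delta\|v\|_x\le\frac{s^Tv}{32},$$

so $\pm\zeta\preceq s/32\preceq s'/2$. Hence $\mu(x'+h,s'+\zeta)\ge\omega$. The gap is at most $30\vartheta\omega+s^Tx/16\le40\vartheta\omega$.

By (3.2), such a point is found with $O(\Delta\vartheta)=O(\Delta^3)$ projections onto $\mathcal A$ and $G$.

A projection onto $\mathcal A$ takes two Newton systems. The $H$-orthogonal projection of a vector $v$ onto $L$ is the solution for $b=Hv$. The $H^{-1}$-orthogonal projection of $\zeta$ onto $L^\perp$ is $\zeta-Hh$, where $h$ is the solution for $b=\zeta$. ■

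### 3.2.8. Proof of Theorem 2

We show that, throughout step 2, the pair $(x,s)$ is $\omega$-central, with $x\in x_0+L$ and $s\in s_0+t\hat s+L^\perp$. This holds after step 1. Whenever it holds, (2.5) gives

$$(s_0+t\hat s)^Tx+s^Tx_0=s^Tx+(1+t)\,s_0^Tx_0\le42\vartheta\omega.$$

In particular $s_0^Tx\le42\vartheta\omega$. The pair $(x,\frac12(s+s_0))$ therefore has $\mu\ge\omega/2$ and gap at most $41\vartheta\omega$. Lemma 8 applies and restores the assertion with $t/2$ in place of $t$.

Taking $\xi=\hat s$ in (2.6) for the pair $(x_0,s_0)$ gives $\hat s\preceq\chi s_0$. In step 3 we thus have $s_0-t\hat s\succeq0$, and the same two bounds hold. The output of this step is $\omega$-central and feasible for (2.4).

Finally, an $\omega$-central pair satisfies the hypothesis of Lemma 8 with $\omega/4$ in place of $\omega$. After $k$ passes through step 4, the gap is at most $40\cdot4^{-k}s_0^Tx_0$. In total, Lemma 8 is used $O(\ln(2\chi/\epsilon))$ times. ■
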